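# Short Proofs for Relative Entropy Prior Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives short, self-contained proofs of the two results behind the prior sensitivity method of Ho (2020). First, if the statistic of interest is not constant under the posterior, then whenever a worst-case prior exists, it is an exponential tilt of the original prior by the likelihood times the centered statistic. One argument in $\mathbb R^3$ covers both of Ho's optimization problems and requires no boundedness. Second, in the $d$-dimensional Gaussian location model with a Gaussian prior and $T$ observations, moving a posterior mean by a fixed nonzero number of posterior standard deviations costs relative entropy of order $T^{-d/2}$. The proof applies dominated convergence to a concave function of one variable. It identifies the limiting constant and corrects an exponent in the original statement.

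# 1 Introduction

How far must a prior move before a posterior conclusion changes? Ho (2020) measures the distance in relative entropy, and his method, *relative entropy prior sensitivity* (REPS), rests on two results. The first, his equation (2.7) and Lemma 2, describes the worst-case prior up to one scalar. The second, his Lemma 1 and the only numbered result in his main text, gives the large-sample cost of moving a posterior mean in the Gaussian location model. This paper proves both from elementary facts.

Theorem 1 gives the form of any worst-case prior, provided the statistic is not constant under the posterior. To first order, a small reweighting of a prior changes three numbers: total mass, posterior mean, and relative entropy. At an optimum these cannot be moved independently. The resulting linear relation is Ho's formula. The argument treats his primal and dual problems together. It does not assume that multipliers exist or require showing that the entropy constraint binds.

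Theorem 2 gives the Gaussian asymptotics, and is the larger simplification. Ho's argument follows the optimizer. It starts with a diagonal covariance and a sample mean equal to the truth, asserts that the rescaled multiplier and distortion converge, passes to the limit in the entropy integral through two approximations, and then returns to the general case. I follow only the optimal value. If $\mathcal R$ is the minimal relative entropy, then $1-e^{-\mathcal R}$ is the maximum of a concave function of one variable. A single change of variables extracts the factor $T^{-d/2}$ exactly, and dominated convergence finishes the proof. No limit of multipliers or distortions is needed, and there are no special cases.

**Related literature.** Both results are due to Ho (2020), who builds on Hansen and Sargent (2001). My comparisons refer to that working paper. I have not consulted its 2023 journal version, and I know of no proof of the Gaussian asymptotics other than Ho's. The rate has a precedent in Gustafson and Wasserman (1995), whose local sensitivity diagnostics diverge like $T^{d/2}$.

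The tools are classical. Clearing the denominator of a posterior mean is the linearization of Dinkelbach (1967) and Lavine (1991). After that step, the dual half of Theorem 1 is essentially a special case of Csiszár (1975, Theorem 3.1), who allows infinitely many constraints and uses bounded perturbations with the Hahn–Banach theorem. I keep his perturbations and use linear dependence in $\mathbb R^3$, in the manner of the multiplier rule of John (1948). This lets the same lines cover the primal problem.

Proposition 1 uses the textbook verification that a tilt satisfying a moment constraint is optimal (Kullback (1959); Cover and Thomas (2006, Chapter 12); Dymetman (2026)), and I claim no improvement on that step. The verification starts from a feasible tilt, whereas Theorem 1 produces one from an arbitrary solution. Finally, using concavity to confine maximizers to a compact set is standard in asymptotic statistics (Hjort and Pollard (1993)). None of these works is needed to check the proofs.

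**Outline.** Section 2 characterizes the worst-case prior and Section 3 states the asymptotics. Section 4 concludes. Appendix A contains the proofs.

# 2 The worst-case prior

## 2.1 Setting and notation

Let $\pi$ be a prior on a measurable space $\Theta$, and let $L(\theta|X)\ge0$ be a likelihood with $0<\mathbb E_\pi[L]<\infty$. Write $p\propto L\pi$ for the posterior. The statistic of interest is a measurable function $\gamma:\Theta\to\mathbb R$.

Following Ho, write an alternative prior as $M\pi$, with $M>0$ and $\mathbb E_\pi[M]=1$. Its relative entropy and posterior mean are

$$
D(M)\equiv\mathbb E_\pi[M\log M],\qquad
\Gamma(M)\equiv\frac{\mathbb E_\pi[ML\gamma]}{\mathbb E_\pi[ML]}.
$$

Call $M$ *admissible* if both are defined and finite, that is, if $D(M)<\infty$ and $\mathbb E_\pi[ML(1+|\gamma|)]<\infty$. Functions that agree $\pi$-almost surely are identified.

Throughout, $\gamma$ is assumed not to be $p$-almost surely constant. Otherwise every alternative prior gives the same posterior mean, and there is no worst case to characterize.

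## 2.2 Two problems

**Primal problem.** Given an entropy budget $\mathcal R\ge0$, solve

$$
\min_{M\text{ admissible}}\Gamma(M)\quad\text{s.t.}\quad D(M)\le\mathcal R. \tag{2.1}
$$

Replacing $\gamma$ by $-\gamma$ covers maximization.

**Dual problem.** Given a target $\tilde\gamma\in\mathbb R$, solve

$$
\min_{M\text{ admissible}}D(M)\quad\text{s.t.}\quad\Gamma(M)=\tilde\gamma. \tag{2.2}
$$

**Linearization.** For a given $\tilde\gamma$, define

$$
h(\theta)\equiv L(\theta|X)\,(\gamma(\theta)-\tilde\gamma).
$$

By assumption, $h$ is not $\pi$-almost surely zero. For admissible $M$,

$$
\mathbb E_\pi[Mh]=\mathbb E_\pi[ML]\,(\Gamma(M)-\tilde\gamma), \tag{2.3}
$$

so $\Gamma(M)-\tilde\gamma$ has the sign of $\mathbb E_\pi[Mh]$.[^1]

[^1]: Requiring finite entropy in (2.2) loses nothing. If any $M>0$ meets the target, then $h$ takes both signs with positive probability. The bounded distortion proportional to $(1+a\mathbf 1\{h>0\})/(1+|h|)$ then meets it too, for a suitable $a>-1$.

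## 2.3 Solution

**Theorem 1** (Ho's Lemma 2). *In the setting of Section 2.1, let $M$ solve (2.1) or (2.2), and put $\tilde\gamma=\Gamma(M)$. Then for some $\lambda\in\mathbb R$,*

$$
M(\theta)\propto\exp\big[\lambda L(\theta|X)(\gamma(\theta)-\tilde\gamma)\big]. \tag{2.4}
$$

Theorem 1 does not assert that a solution exists. Under Ho's regularity condition that $h$ is bounded, the next result supplies one for every attainable target. The sign condition below is necessary for attainability, by (2.3).

**Proposition 1.** *Fix $\tilde\gamma$. Suppose that $h$ is bounded and takes each sign with positive prior probability. Then (2.2) has a unique solution, whose relative entropy $\mathcal R$ satisfies*

$$
1-e^{-\mathcal R}=\max_{t\in\mathbb R}\ \mathbb E_\pi\big[1-e^{th}\big]. \tag{2.5}
$$

*The solution is (2.4), with $\lambda$ the unique maximizer in (2.5). If $\tilde\gamma<\mathbb E_p[\gamma]$, it is also the unique solution of (2.1) with budget $\mathcal R$.*

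Equation (2.5) contains Ho's Lemma 4 for bounded $h$. It adds that $\lambda$ is a maximizer, which is what removes $\lambda$ from the asymptotic analysis.

**Subspaces.** Suppose $\gamma$ is $p$-integrable and only the marginal prior of a subvector $\theta^*$ is distorted. This is the same problem on a smaller space, with likelihood $\mathbb E_\pi[L|\theta^*]$ and statistic $\mathbb E_p[\gamma|\theta^*]$. If that statistic is not constant under the posterior, Theorem 1 gives Ho's Lemma 3.

# 3 The size of the change in the prior

## 3.1 Intuition

The integrand in (2.5) is negligible wherever the likelihood is. With $T$ observations, the region that remains has volume proportional to $T^{-d/2}|\Omega|^{1/2}$, where $\Omega$ is the covariance of one observation. The prior density is nearly constant there. Writing $1-e^{th}$ in place of $e^{th}$ makes the integrand integrable over all of $\mathbb R^d$ once that density is replaced by a constant, and this turns the picture into a proof.

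## 3.2 Gaussian location model

Let $\Sigma_\pi$ and $\Omega$ be positive definite $d\times d$ matrices. The prior is $\mathcal N(0,\Sigma_\pi)$, with density $\pi(\cdot)$. The data are $T$ independent draws from $\mathcal N(\theta_0,\Omega)$, with sample mean $\overline X_T$. The posterior is $\mathcal N(\theta_{p,T},\Sigma_{p,T})$, where

$$
\Sigma_{p,T}=(\Sigma_\pi^{-1}+T\Omega^{-1})^{-1},\qquad
\theta_{p,T}=\overline X_T-\Sigma_{p,T}\Sigma_\pi^{-1}\overline X_T. \tag{3.1}
$$

Let $\sigma_{1,p,T}$ be the posterior standard deviation of $\theta_1$. Below, $|\Omega|$ is the determinant and $\|z\|$ is the Euclidean norm.

**Theorem 2** (Ho's Lemma 1). *In this model, let $\gamma(\theta)=\theta_1$ and $\tilde\gamma_T=\theta_{1,p,T}-c\,\sigma_{1,p,T}$, with $c\in\mathbb R$ fixed. Then (2.2) has a unique solution for each $T$, and its relative entropy satisfies*

$$
T^{d/2}\,\mathcal R_T\xrightarrow{\text{a.s.}}K_d(c)\,\pi(\theta_0)\,|\Omega|^{1/2}, \tag{3.2}
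$$

*where*

$$
K_d(c)\equiv\max_{t\in\mathbb R}\int_{\mathbb R^d}\big(1-e^{tk(z)}\big)\,dz,
\qquad k(z)\equiv(z_1+c)\,e^{-\|z\|^2/2}. \tag{3.3}
$$

*The constant $K_d(c)$ is finite, and is positive if $c\ne0$.*

**The exponent on $|\Omega|$.** Ho prints the limit as $\overline R\,\pi(\theta_0)|\Omega|^{-1/2}$ for some $\overline R$. That statement follows from (3.2) with $\overline R=K_d(c)|\Omega|$. If $\overline R$ is to depend only on $d$ and $c$, as his discussion intends, the exponent must be $+1/2$. His rule of thumb (4.4) already uses the positive exponent, so the correction does not affect it.

## 3.3 Extensions

Ho remarks that the result carries over to linear combinations and quantiles. The same proof establishes this.

**Corollary 1.** *In the model of Section 3.2, fix $w\in\mathbb R^d\setminus\{0\}$. Lowering the posterior mean of $w'\theta$ by $c$ of its posterior standard deviations has a minimal relative entropy satisfying (3.2). The same holds for its $q$th quantile, $0<q<1$, with $k$ in (3.3) replaced by*

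$$
\big(\mathbf 1\{z_1<\Phi^{-1}(q)-c\}-q\big)\,e^{-\|z\|^2/2},
$$

*where $\Phi$ is the standard normal distribution function.*

# 4 Conclusion

The form of the worst-case prior is a linear dependence among three functions. Its large-sample cost in the Gaussian location model comes from the Jacobian of one change of variables, with a constant given by a one-dimensional concave maximization. I have not addressed the extension to other models satisfying the Bernstein–von Mises theorem, which Ho mentions in a footnote.

# References

Cover, T. M. and J. A. Thomas (2006). *Elements of Information Theory* (2nd ed.). Wiley.

Csiszár, I. (1975). I-Divergence Geometry of Probability Distributions and Minimization Problems. *Annals of Probability 3*(1), 146–158.

Dinkelbach, W. (1967). On Nonlinear Fractional Programming. *Management Science 13*(7), 492–498.

Dymetman, M. (2026). Exponential Families from a Single KL Identity. arXiv:2604.28036.

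Gustafson, P. and L. Wasserman (1995). Local Sensitivity Diagnostics for Bayesian Inference. *Annals of Statistics 23*(6), 2153–2167.

Hansen, L. P. and T. J. Sargent (2001). Robust Control and Model Uncertainty. *American Economic Review 91*(2), 60–66.

Hjort, N. L. and D. Pollard (1993). Asymptotics for Minimisers of Convex Processes. Preprint, arXiv:1107.3806.

Ho, P. (2020). Global Robust Bayesian Analysis in Large Models. *Federal Reserve Bank of Richmond Working Paper 20-07*. Later version in *Journal of Econometrics* (2023).

John, F. (1948). Extremum Problems with Inequalities as Subsidiary Conditions. In *Studies and Essays Presented to R. Courant on his 60th Birthday*, pp. 187–204. Interscience.

Kullback, S. (1959). *Information Theory and Statistics*. Wiley.

Lavine, M. (1991). Sensitivity in Bayesian Statistics: The Prior and the Likelihood. *Journal of the American Statistical Association 86*(414), 396–399.

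# Appendix

## A Proofs

### A.1 Form of the solution

*Proof.* (Theorem 1) Write $\tilde{\mathbb E}[\,\cdot\,]\equiv\mathbb E_\pi[M\,\cdot\,]$, so that $\tilde{\mathbb E}[h]=0$ by (2.3). The vector $v\equiv(1,h,\log M)$ is $\tilde{\mathbb E}$-integrable because $M$ is admissible and $M\log M\ge-1/e$. Hence

$$
V\equiv\big\{\tilde{\mathbb E}[uv]:u\text{ bounded and measurable}\big\}
$$

is a linear subspace of $\mathbb R^3$.

Suppose $V=\mathbb R^3$. Choose $u$ with $\tilde{\mathbb E}[uv]=(0,-s,-1)$, where $s=1$ for the primal problem and $s=0$ for the dual. For small $\varepsilon>0$, the function $M_\varepsilon\equiv M(1+\varepsilon u)$ has prior mean one and satisfies $0<M_\varepsilon\le2M$. Using $\log(1+x)\le x$,

$$
\mathbb E_\pi[M_\varepsilon h]=-\varepsilon s,\qquad
D(M_\varepsilon)\le\tilde{\mathbb E}\big[(1+\varepsilon u)(\log M+\varepsilon u)\big]
=D(M)-\varepsilon+\varepsilon^2\,\tilde{\mathbb E}[u^2].
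$$

So for small $\varepsilon$, $M_\varepsilon$ is admissible and has lower entropy than $M$. By (2.3), its posterior mean is below $\tilde\gamma$ if $s=1$ and equals $\tilde\gamma$ if $s=0$. In either case $M$ is not optimal, a contradiction.

Therefore some $a\ne0$ is orthogonal to $V$. Taking $u=\operatorname{sign}(a'v)$ gives $\tilde{\mathbb E}|a'v|=0$. Since $M>0$,

$$
a_1+a_2h+a_3\log M=0\qquad\pi\text{-almost surely.}
$$

If $a_3=0$, applying $\tilde{\mathbb E}$ gives $a_1=0$ and then $h=0$, which is excluded. Thus $\log M$ is affine in $h$, which is (2.4). □

### A.2 The minimal relative entropy

The following fact is used twice. Let $f$ be bounded and integrable for a measure $\mu$, and suppose it takes each sign on a set of positive measure. With $y_+\equiv\max(y,0)$, the inequality $e^y\ge1+y+\frac12y_+^2$ gives

$$
\int(1-e^{tf})\,d\mu\ \le\ -t\int f\,d\mu-\frac12\int(tf)_+^2\,d\mu\ \longrightarrow\ -\infty
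\quad\text{as }t\to\pm\infty. \tag{A.1}
$$

*Proof.* (Proposition 1) The function $G(t)\equiv\mathbb E_\pi[1-e^{th}]$ is differentiable and strictly concave. By (A.1) it has a unique maximizer $\lambda$. Put $Z\equiv\mathbb E_\pi[e^{\lambda h}]=1-G(\lambda)$ and $M_\lambda\equiv e^{\lambda h}/Z$. This distortion is admissible because it is bounded and $L|\gamma|\le|h|+|\tilde\gamma|L$. The condition $G'(\lambda)=0$ says that $\mathbb E_\pi[M_\lambda h]=0$, so $M_\lambda$ meets the target.

For any admissible $M$, Jensen's inequality under $M\pi$ gives

$$
\log Z=\log\mathbb E_\pi\big[Me^{\lambda h-\log M}\big]\ \ge\ \lambda\,\mathbb E_\pi[Mh]-D(M), \tag{A.2}
$$

with equality exactly when $M=M_\lambda$. For $M$ meeting the target, this reads $D(M)\ge-\log Z$. Hence $M_\lambda$ is the unique solution of (2.2) and $e^{-\mathcal R}=Z$, which is (2.5).

If $\tilde\gamma<\mathbb E_p[\gamma]$, then $G'(0)<0$ and so $\lambda<0$. For any admissible $M\ne M_\lambda$ with $D(M)\le\mathcal R$, (A.2) gives $\lambda\,\mathbb E_\pi[Mh]<0$. By (2.3), $\Gamma(M)>\tilde\gamma$. □

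### A.3 Asymptotics

*Proof.* (Theorem 2) By the strong law, we may fix a sample path with $\overline X_T\to\theta_0$.

**Rescaling.** Let $A$ be the lower triangular Cholesky factor of $\Omega$, and substitute $\theta=\overline X_T+T^{-1/2}Az$. The likelihood becomes proportional to $e^{-\|z\|^2/2}$. By (3.1), $T\Sigma_{p,T}\to\Omega$ and $\overline X_T-\theta_{p,T}=O(1/T)$. Since $(Az)_1=\Omega_{11}^{1/2}z_1$,

$$
\frac{\theta_1-\theta_{1,p,T}}{\sigma_{1,p,T}}=\alpha_Tz_1+\beta_T,
\qquad 0<\alpha_T\to1,\quad\beta_T\to0. \tag{A.3}
$$

So $h$ is a positive multiple of $k_T(z)\equiv(\alpha_Tz_1+\beta_T+c)\,e^{-\|z\|^2/2}$, which is bounded and takes both signs. Proposition 1 gives existence and uniqueness. Absorbing the multiple into $t$, (2.5) becomes the exact identity

$$
T^{d/2}\big(1-e^{-\mathcal R_T}\big)=|\Omega|^{1/2}\max_tF_T(t), \tag{A.4}
$$

where

$$
F_T(t)\equiv\int\big(1-e^{tk_T(z)}\big)\,\pi\big(\overline X_T+T^{-1/2}Az\big)\,dz.
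$$

**Passing to the limit.** Put $F(t)\equiv\pi(\theta_0)\int(1-e^{tk(z)})\,dz$. By (A.1), there is $b>0$ with $F(\pm b)<0$.

For each $z$, the integrand of $F_T$ converges to that of $F$, uniformly over $|t|\le b$. The prior density is bounded and $|1-e^y|\le|y|e^{|y|}$. So for $|t|\le b$, all these integrands are bounded in absolute value by one constant multiple of $(1+\|z\|)e^{-\|z\|^2/2}$. Dominated convergence gives

$$
\sup_{|t|\le b}|F_T(t)-F(t)|\to0.
$$

For large $T$, the concave functions $F_T$ and $F$ therefore vanish at $0$ and are negative at $\pm b$. Both attain their maxima in $[-b,b]$, so

$$
\max_tF_T(t)\to\max_tF(t)=\pi(\theta_0)K_d(c)<\infty.
$$

By (A.4), $\mathcal R_T\to0$. Since $1-e^{-x}\le x\le e^x(1-e^{-x})$, we may replace $1-e^{-\mathcal R_T}$ by $\mathcal R_T$ in the limit, which gives (3.2). Finally, if $c\ne0$, then $F'(0)=-\pi(\theta_0)\int k\,dz\ne0$, so $K_d(c)>0$. □

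### A.4 Linear combinations and quantiles

*Proof.* (Corollary 1) Take $A=\Omega^{1/2}Q$, where $Q$ is orthogonal with first column $\Omega^{1/2}w/\|\Omega^{1/2}w\|$. Then $AA'=\Omega$ and $w'Az=(w'\Omega w)^{1/2}z_1$. Thus (A.3) holds with $w'\theta$, standardized by its posterior mean and standard deviation, on the left. The proof for the mean is unchanged.

For the quantile, the constraint is that the standardized variable lie below $\Phi^{-1}(q)-c$ with probability $q$ under the distorted posterior. Hence $h$ is a positive multiple of

$$
k_T(z)=\big(\mathbf 1\{\alpha_Tz_1+\beta_T<\Phi^{-1}(q)-c\}-q\big)\,e^{-\|z\|^2/2}.
$$

These functions are bounded in absolute value by $e^{-\|z\|^2/2}$ and converge to the stated $k$ off a hyperplane. They and their limit take each sign on a set of positive measure. The derivation of (A.4) and the passage to the limit use nothing more, so (3.2) follows. □
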